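# The Exact Trade-off Between Sparsity and Cosine Neighborhoodness in Sparse Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zennaro and Chen explained sparse filtering through two properties: its representations are sparse, and points at small cosine distance receive nearby representations. We determine how far these properties can be achieved together. For every neighborhood size and every tolerance, we prove a lower bound on the activation of any non-negative, normalized, evenly dispersed representation of high-dimensional white data. The bound holds for every architecture and every number of features, and it is asymptotically exact. It is approached by sparse filtering itself, with normalized inputs, linearly many features, and a different non-linearity. The optimal non-linearity is either quadratic or a convex threshold function, and never the absolute value. The main tool is a sharp noise-stability inequality for even functions on Gaussian space. Its extremizers are one-dimensional, although this fails for the corresponding problem for symmetric sets.

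## 1. Introduction

A representation learned without labels is usually expected to be selective, so that each feature responds to few inputs. It is also expected to be stable, so that similar inputs receive similar codes. These demands compete, because a feature that is rarely active must switch off quickly as its input moves. Understanding an algorithm that pursues both requires knowing which compromises are possible.

### 1.1 Sparse Filtering and Related Work

Sparse filtering (Ngiam et al., 2011) applies linear filters, takes absolute values, normalizes twice, and minimizes the $\ell_1$-norm of the result. Lederer and Guadarrama (2015) studied its normalizations and its spectrum.

Zennaro and Chen (2018) interpreted the algorithm as a compromise between sparsity and the preservation of *cosine neighborhoodness*. Their Theorem 4 states that points within cosine distance $\delta$ are mapped within a Euclidean distance $\epsilon$, where $\epsilon$ depends on the points and carries a factor of the number of features. On this basis they favored the absolute value over the sigmoid and the rectifier. Neither that paper nor its experimental sequel (Zennaro and Chen, 2019) relates $\epsilon$ to the sparsity obtained.

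Similar trade-offs have been computed for particular neural codes (Babadi and Sompolinsky, 2014). For arbitrary codes there are two standard tools. Hypercontractivity underlies the lower bounds for locality-sensitive hashing (Motwani et al., 2007; Andoni and Razenshteyn, 2016). In our problem it gives the correct leading exponent but loses an unbounded factor. Gaussian rearrangement (Borell, 1985) is sharp when opposite inputs may be encoded differently, but sparse filtering identifies $x$ with $-x$.

With this symmetry, the extremal *sets* are not always one-dimensional, and the known results concern special regimes or need extra hypotheses (Barchiesi and Julin, 2020; Heilman, 2021, 2022). To our knowledge, the sharp inequality for even *functions* proved here is new.

### 1.2 Problem Statement

We take the conclusion of Zennaro and Chen's Theorem 4 as a specification. *How sparse can a representation be if it maps all points within cosine distance $\delta$ to points within distance $\epsilon$? Can linear filters followed by a non-linearity reach this limit? If so, with which non-linearity?*

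### 1.3 Contributions

- We prove a sharp, dimension-free inequality between the noise stability, the $L^1$-norm and the $L^2$-norm of an even function, and we identify its extremizers (Theorem 1).
- We deduce a lower bound for all representations (Theorem 2) and match it with a variant of sparse filtering (Theorem 3).
- We evaluate the resulting frontier, including its limit for small neighborhoods (Theorem 4).

### 1.4 Organization

Section 2 gives the definitions, and Section 3 proves the bound and its attainment. Section 4 evaluates the frontier. Sections 5 and 6 discuss its scope. Longer proofs are in the Appendix, and Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $d$, $L$ | Original and learned dimensionality |
| $\lvert x\rvert$, $x\cdot y$ | Euclidean norm and inner product |
| $\gamma$ | Standard Gaussian measure |
| $\lVert f\rVert_p$, $\langle f,g\rangle$ | Norms and inner product with respect to $\gamma$ |
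| $\rho$, $\tau$ | $1-\delta$ and $1-\epsilon^2/2$ |

*Table 1: Notation.*

## 2. Foundations

### 2.1 Sparse Filtering

Let $X$ be a random non-zero vector of $\mathbb R^d$. A finite data set corresponds to its empirical law. Sparse filtering with non-linearity $\sigma$ has the following steps.

- **A0.** Draw $W\in\mathbb R^{L\times d}$ with independent standard Gaussian entries and rows $w_j$.
- **A1–A2.** Compute the features $\sigma(w_j\cdot x)$.
- **A3.** Divide feature $j$ by $\nu_j=(\mathbb E_X\,\sigma(w_j\cdot X)^2)^{1/2}$.
- **A4.** Normalize the feature vector to unit length, obtaining $Z(x)$.
- **A5.** Adjust $W$ to minimize $\sum_j\mathbb E Z_j(X)$.

The standard algorithm uses $\sigma(x)=|x|$.

### 2.2 Sparsity, Dispersal and Cosine Neighborhoodness

A *representation* is any measurable map $Z:\mathbb R^d\setminus\{0\}\to[0,\infty)^L$ with $|Z(x)|=1$. Let $a_j=\mathbb EZ_j(X)$ be the activation of feature $j$, and let $\bar a$ be the average of the $a_j$. Put
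$$A=\frac1{\sqrt L}\sum_ja_j,\qquad V=\sum_j(a_j-\bar a)^2,\qquad\text{so that}\qquad A^2+V=\sum_ja_j^2 .$$
The quantity $A$ is the objective of A5, scaled so that its largest possible value is $1$. The quantity $V$ is $L$ times the variance by which Zennaro and Chen measure dispersal. High dispersal means $V\approx0$. It excludes codes such as a constant one-hot vector.

Following the appendix of their paper, the cosine distance is $D_C(x,y)=1-|\cos(x,y)|$.

**Definition (Preservation).** Let $0<\delta<1$ and $0<\epsilon<\sqrt2$. A representation is *$(\delta,\epsilon)$-preserving* if $D_C(x,y)\le\delta$ implies $|Z(x)-Z(y)|\le\epsilon$. Equivalently,
$$|\cos(x,y)|\ge\rho\quad\Longrightarrow\quad Z(x)\cdot Z(y)\ge\tau .$$

### 2.3 Gaussian Noise Stability

For $0<r<1$, let $T_rf(x)=\mathbb Ef(rx+\sqrt{1-r^2}\,\xi)$ with $\xi\sim\gamma$. This operator multiplies the Hermite component of degree $k$ by $r^k$. It is positive semidefinite and Hilbert–Schmidt on $L^2(\gamma)$, and its kernel is strictly positive. In one dimension the kernel is
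$$M_r(x,y)=\frac1{\sqrt{1-r^2}}\exp\frac{2rxy-r^2(x^2+y^2)}{2(1-r^2)} .$$
We call $\langle f,T_\rho f\rangle$ the *stability* of $f$.

We use the one-dimensional case of Borell's (1985) theorem. If $f,g\ge0$ belong to $L^2(\mathbb R,\gamma)$ and $f^\uparrow,g^\uparrow$ are their non-decreasing rearrangements, then
$$\langle f,T_rg\rangle\le\langle f^\uparrow,T_rg^\uparrow\rangle .\tag{1}$$

## 3. Theoretical Analysis of the Trade-off

We establish the following thesis.

> *On high-dimensional white data, linear filters followed by one suitable non-linearity achieve the best possible compromise between sparsity, dispersal and cosine neighborhoodness.*

Sections 3.1–3.3 solve the problem for a single feature. Sections 3.4 and 3.5 treat whole representations, and Section 3.6 returns to the absolute value.

### 3.1 Threshold Non-linearities

For $t\ge0$, consider the operator on $L^2((t,\infty),\gamma)$ with kernel
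$$\rho\,[M_\rho(x,y)-M_\rho(x,-y)] .\tag{2}$$
This kernel is symmetric and strictly positive. By the Perron–Frobenius theorem, its largest eigenvalue $\theta_t$ is simple. The corresponding unit eigenfunction $u_t>0$ is, up to scale, the only non-negative eigenfunction. Define
$$\sigma_t(x)=\int_t^{\max(|x|,t)}u_t(y)\,dy,\qquad C_t=\frac{\langle\sigma_t,T_\rho\sigma_t\rangle-\theta_t\|\sigma_t\|_2^2}{\|\sigma_t\|_1^2}.$$
Thus $\sigma_t$ is even and vanishes on $[-t,t]$. At $t=0$ we have $u_0\propto x$, $\sigma_0\propto x^2$, $\theta_0=\rho^2$ and $C_0=1-\rho^2$.

The operators, extended by zero, depend continuously on $t$ in Hilbert–Schmidt norm. Hence $u_t$ is continuous in $L^2$, and $\theta_t$ decreases continuously from $\rho^2$ to $0$. The decrease is strict because $u_t>0$.

An even function with $\sigma(0)=0$ satisfies $\|\sigma\|_2\le\|\sigma'\|_2$, by the Poincaré inequality for $\operatorname{sign}(x)\sigma(x)$. So $\sigma_t$ also belongs to $L^2$ and depends continuously on $t$.

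### 3.2 Optimality Among All Even Features

**Theorem 1.** *For every $n\ge1$, every $t\ge0$ and every even non-negative $f\in L^2(\mathbb R^n,\gamma)$,*
$$\langle f,T_\rho f\rangle\le\theta_t\|f\|_2^2+C_t\|f\|_1^2 .\tag{3}$$
*For $t>0$, equality holds exactly for the non-negative multiples of $\sigma_t(v\cdot x)$ with $|v|=1$, and $\sigma_t$ is convex. For $t=0$, equality holds exactly when $f$ is a polynomial of degree at most two.*

The proof needs four lemmas, proved in Appendices A.1–A.4. Fix $t>0$ and write $\theta=\theta_t\in(0,\rho^2)$. We consider the problem
$$C(\mathcal K)=\sup\{\langle f,Tf\rangle-\theta\|f\|_2^2:\ f\in\mathcal K,\ \|f\|_1=1\}$$
for two cones of non-negative $L^2$ functions:

- $\mathcal K_n^{\rm conv}$ consists of the even convex functions on $\mathbb R^n$, with $T=T_\rho$.
- $\mathcal K_n^{\rm ext}$ consists of the functions of $(x,z)\in\mathbb R^n\times\mathbb R$ that are even in $x$, with $T=T_\rho\otimes T_{\rho^2}$.

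The extra variable $z$ models the standardized squared length of many additional Gaussian coordinates.

**Lemma 1.** *In either cone the supremum $C$ is attained. Every maximizer satisfies*
$$f=(h-c)_+,\qquad h=Tf/\theta,\qquad c=C/\theta .\tag{4}$$
*The function $h$ is real-analytic, it and all its derivatives grow at most polynomially, and $\inf h<c<\sup h$.*

*Moreover, let $\Omega=\{h>c\}$. Suppose that $(h^s-c)_+\in\mathcal K$ and $(h^s-h)/s\to\psi$ in $L^2$ as $s\to0$. Then $\phi=1_\Omega\psi$ satisfies*
$$\langle\phi,T\phi\rangle-\theta\|\phi\|_2^2\le C\langle\phi,1\rangle^2.\tag{5}$$

**Lemma 2.** *Every maximizer in $\mathcal K_n^{\rm conv}$ is a multiple of $\sigma_t(v\cdot x)$ for a unit vector $v$. In particular, $C(\mathcal K_n^{\rm conv})=C_t$ for all $n$.*

**Lemma 3.** *Let $f=(h-c)_+\ne0$ have polynomial growth, with $T_rf=\theta h$. For a direction $v$, let $w$ be the negative part of $1_\Omega\,\partial_v^2h$. If $r^2\langle w,T_rw\rangle\le\theta\|w\|_2^2$ for every $v$, then $h$ and $f$ are convex.*

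**Lemma 4.** *Let $f$ be a maximizer in $\mathcal K_n^{\rm ext}$ that is non-decreasing in $z$. If $f$ does not depend on $z$, then it is convex. Otherwise, some maximizer is a convex non-decreasing function of $z$ alone.*

Two ideas in these lemmas have precedents for sets. Heilman and Tarter (2021) use infinitesimal translations as eigenfunctions in the second variation of noise stability. Heilman (2022) derives convexity from the assumption that a symmetric set stays optimal in one more dimension. Lemma 4 lets us avoid such an assumption.

**Proof of Theorem 1.** The case $t=0$ follows from the Hermite expansion, since only even degrees occur. Let $t>0$. We first show that $C(\mathcal K_n^{\rm ext})\le C_t$.

Take a maximizer and rearrange it non-decreasingly in $z$ for each fixed $x$. This preserves both norms and evenness in $x$. By (1), applied to each pair of fibers, the result is still a maximizer, so Lemma 4 applies.

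In the first case of that lemma, the maximizer lies in $\mathcal K_n^{\rm conv}$, and Lemma 2 gives the claim.

In the second case, let $\bar f(z)$ be the convex non-decreasing maximizer. For $y\in\mathbb R^k$ put $q_k(y)=(|y|^2-k)/\sqrt{2k}$. Then $\bar f\circ q_k$ is even and convex, so it satisfies (3) by Lemma 2. If $y,y'$ are $\rho$-correlated standard Gaussian vectors, then $(q_k(y),q_k(y'))$ converges in law to a standard Gaussian pair with correlation $\rho^2$. Each of its moments stays bounded. Since $\bar f$ is continuous with polynomial growth, (3) passes to the limit, which proves the claim.

An even function on $\mathbb R^n$ is an element of $\mathcal K_n^{\rm ext}$ that does not depend on $z$. This proves (3). If equality holds for $f\neq0$, then $f/\|f\|_1$ is a maximizer in $\mathcal K_n^{\rm ext}$. It is convex by Lemma 4 and has the stated form by Lemma 2. Conversely, $\sigma_t(v\cdot x)$ gives equality by the definition of $C_t$. ∎

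### 3.3 The Frontier

Define
$$\Psi(\delta,\epsilon)=\sup_{t\ge0}\frac{\tau-\theta_t}{C_t}.$$
It is convenient to write $\epsilon=K\sqrt{2\delta-\delta^2}$. The square root, which also appears in Zennaro and Chen's bound, is the sine of the angular radius of a neighborhood. So $K$ measures how much neighborhoods may be stretched.

**Proposition 1.** *Among even functions $\sigma\ge0$ on $\mathbb R$ with $\|\sigma\|_2=1$ and stability at least $\tau$, the minimum of $\|\sigma\|_1^2$ is $\Psi(\delta,\epsilon)$. The minimizer $\sigma_*$ is unique and has stability exactly $\tau$.*

- *If $K^2\le4/3$, then $\sigma_*\propto a+x^2$ for some $a\ge0$, and $\Psi=1-K^2/2$.*
- *If $K^2>4/3$, then $\sigma_*\propto\sigma_t$ for some $t>0$.*

**Proof.** Consider the functions $a+x^2$, with $a$ decreasing from $\infty$ to $0$, followed by $\sigma_t$, with $t$ increasing from $0$. After normalization they form a continuous path in $L^2$.

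On the first part, the stability decreases from $1$ to $(1+2\rho^2)/3$, which is the value of $\tau$ at $K^2=4/3$. On the second part it tends to $0$, because the normalized $\sigma_t$ tend weakly to zero and $T_\rho$ is compact. So some $\sigma_*$ on the path has stability $\tau$.

By (3), every admissible $\sigma$ has $\|\sigma\|_1^2\ge\Psi$. The function $\sigma_*$ gives equality in (3) for one value of $t$, so $\|\sigma_*\|_1^2=\Psi$. Any other minimizer gives equality for the same $t$ and has the same two norms. By Theorem 1 it equals $\sigma_*$. Finally, at $t=0$ we have $(\tau-\rho^2)/(1-\rho^2)=1-K^2/2$. ∎

### 3.4 Lower Bound for All Representations

**Theorem 2.** *Let $X$ be standard Gaussian in $\mathbb R^d$. Every $(\delta,\epsilon)$-preserving representation, with any number of features, satisfies*
$$A^2+V\ \ge\ \Psi(\delta,\epsilon)-25\,\delta^{-2}d^{-1/3}.$$

**Proof.** Put $\alpha=d^{-1/3}$. Since $\Psi\le1$, we may assume $\alpha<\delta$. Let $Y(x)=\frac12(Z(x)+Z(-x))$. Its components are even and non-negative, with $\|Y_j\|_1=a_j$ and $\sum_j\|Y_j\|_2^2\le1$. Moreover, $|\cos(x,y)|\ge\rho$ implies $Y(x)\cdot Y(y)\ge\tau$.

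Let $X'$ be standard Gaussian with correlation $r=\rho+\alpha$ with $X$. Each of $|X|^2/d$, $|X'|^2/d$ and $X\cdot X'/d$ has variance at most $2/d$. By Chebyshev's inequality, all three are within $\alpha/2$ of their means with probability at least $1-24\alpha$. On that event,
$$\cos(X,X')\ge\frac{\rho+\alpha/2}{1+\alpha/2}\ge\rho .$$
Therefore $\sum_j\langle Y_j,T_rY_j\rangle\ge\tau-24\alpha$.

The operator norm of $T_r-T_\rho$ is $\sup_k(r^k-\rho^k)\le\alpha/\delta$. Summing (3) over the features gives
$$\tau-25\alpha/\delta\le\sum_j\langle Y_j,T_\rho Y_j\rangle\le\theta_t+C_t(A^2+V).$$
Taking $f=1$ in (3) shows that $C_t\ge1-\rho^2\ge\delta$. Divide by $C_t$ and take the supremum over $t$. ∎

### 3.5 Attainment by Sparse Filtering

The bound is attained on any data whose samples are nearly orthogonal on average. This includes high-dimensional white Gaussian data, whose mean squared cosine is $1/d$.

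**Theorem 3.** *Fix $\delta$, $\epsilon$ and $\eta>0$. There are constants $b,H,\beta>0$ with the following property. Let $L\ge\beta d$, and suppose that $\mathbb E\cos^2(X,X')\le1/\beta$ for an independent copy $X'$ of $X$. Normalize the inputs to unit length and apply A0–A4 with*
$$\sigma=b+\min(\sigma_*,H).$$
*With probability at least $1-\eta$, the representation is $(\delta,\epsilon)$-preserving on all of $\mathbb R^d\setminus\{0\}$ and satisfies*
$$A^2\le\Psi(\delta,\epsilon)+\eta,\qquad V\le\eta .$$

**Proof.** Adding $b>0$ to $\sigma_*$ leaves $\langle\sigma_*,(I-T_\rho)\sigma_*\rangle$ unchanged and increases the $L^2$-norm. It therefore strictly increases the normalized stability. Choose $b$ small and then $H$ large, and rescale $\sigma$, which does not affect $Z$. We obtain
$$\|\sigma\|_2=1,\qquad\langle\sigma,T_\rho\sigma\rangle>\tau,\qquad\|\sigma\|_1^2<\Psi+\eta .$$
The function $\sigma$ is even, Lipschitz, bounded, and bounded away from zero. All limits below are in probability as $\beta\to\infty$, uniformly in $d$, $L$ and the law of $X$.

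For unit vectors $x,y$ we have $\mathbb E\,\sigma(w_j\cdot x)\sigma(w_j\cdot y)=k(x\cdot y)$. Here $k(r)=\sum_m\hat\sigma_{2m}^2r^{2m}$, and the $\hat\sigma_m$ are the normalized Hermite coefficients. Put $U(x)=L^{-1/2}\sigma(Wx)$. The usual net argument for random features (Rahimi and Recht, 2007) gives
$$\sup_{x,y}|U(x)\cdot U(y)-k(x\cdot y)|\to0.\tag{6}$$
Indeed, an $\alpha$-net of the sphere has at most $(3/\alpha)^{2d}$ pairs. By Hoeffding's inequality, each pair deviates by more than $\alpha$ with probability at most $2\exp(-2L\alpha^2/\|\sigma\|_\infty^4)$. With probability at least $1-e^{-L/2}$, the operator norm of $W$ is at most $3\sqrt L$. Then $U$ has Lipschitz constant at most $3\operatorname{Lip}(\sigma)$, which extends the estimate from the net to the sphere.

For an even function $g$, the Hermite expansion gives
$$\operatorname{Cov}\big(g(w_j\cdot x),g(w_j\cdot y)\big)\le(x\cdot y)^2\|g\|_2^2 .$$
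Hence $\nu_j^2$ has mean $1$ and variance at most $\|\sigma\|_\infty^4/\beta$. Likewise, $\mathbb E_X\sigma(w_j\cdot X)$ has mean $\|\sigma\|_1$ and variance at most $1/\beta$.

Since $\nu_j\ge\min\sigma>0$, it follows that $L^{-1}\sum_j(\nu_j^{-1}-1)^2\to0$. Together with (6) at $x=y$, this shows that $\sup_x|Z(x)-U(x)|\to0$.

So (6) also holds for $Z$. Since $k$ increases with $|r|$ and $k(\rho)>\tau$, the representation is $(\delta,\epsilon)$-preserving with probability tending to one. Finally,
$$\big|\,\mathbb E_XZ-L^{-1/2}\|\sigma\|_1(1,\dots,1)\big|\to0,$$
which gives $A\to\|\sigma\|_1$ and $V\to0$. ∎

### 3.6 Non-optimality of the Absolute Value

By Proposition 1, the absolute value is not the optimal non-linearity for any $(\delta,\epsilon)$. Moreover, $\Psi\to0$ as $\epsilon\to\sqrt2$, because $\Psi=\|\sigma_*\|_1^2\le\langle\sigma_*,T_\rho\sigma_*\rangle=\tau$. The standard algorithm cannot reach this sparse part of the frontier, however it is trained.

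**Proposition 2.** *On standard Gaussian data, sparse filtering with the absolute value has $A\ge2/\pi$ for every $W$ without zero rows.*

**Proof.** After A3, each entry of the feature vector $y$ is the modulus of a standard Gaussian variable. Put $R=\sum_jy_j/(\sqrt L\,|y|)$, so that $0\le R\le1$ and $A=\mathbb ER$. By the Cauchy–Schwarz inequality,
$$L\sqrt{2/\pi}=\sqrt L\;\mathbb E[R\,|y|]\le L\sqrt{\mathbb ER^2}\le L\sqrt A.\qquad∎$$

## 4. Explicit Evaluation

For small neighborhoods the frontier can be expressed through classical functions. Let $p_t=\gamma(\{x\in\mathbb R:|x|>t\})$. Let $\lambda_t$ be the least non-zero eigenvalue in $L^2((t,\infty),\gamma)$ of
$$-w''+xw'=\lambda w,\qquad w'(t)=0 .$$
Let $w_t$ be an increasing eigenfunction for $\lambda_t$, and put $s_t(x)=w_t(\max(|x|,t))-w_t(t)$. For example, if $t$ is the largest zero of the Hermite polynomial $He_{k-1}$, then $\lambda_t=k$ and $w_t=He_k$.

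**Theorem 4.** *For every $K>0$,*
$$\lim_{\delta\to0}\Psi\big(\delta,K\sqrt{2\delta-\delta^2}\big)=\Psi_0(K):=\sup_{t\ge0}\,p_t\Big(1-\frac{K^2}{\lambda_t}\Big).$$
*Each function $g=a+x^2$ with $a\ge0$, and each $g=s_t$, is optimal in this limit, in the sense that $\|g\|_1^2/\|g\|_2^2=\Psi_0(\|g'\|_2/\|g\|_2)$. As $K\to\infty$,*
$$\Psi_0(K)=\Theta\!\left(K^{-3}\exp\big(-2K^2+2\zeta K^{2/3}\big)\right),$$
*where $-\zeta=-2.338\ldots$ is the first zero of the Airy function.*

**Proof Sketch.** The optimal non-linearity is monotone on a half-line, so the splitting argument of Carlen and Loss (1993) applies to it. Appendix A.5 contains the complete proof. ∎

For comparison, hypercontractivity and Hölder's inequality give $\Psi\ge\tau^{(1+\rho)/(1-\rho)}$, which tends to $e^{-2K^2}$. Table 2 lists some values, with $K=\|\sigma'\|_2/\|\sigma\|_2$ and $A=\|\sigma\|_1/\|\sigma\|_2$.

| Non-linearity | $K$ | $A^2$ | $\Psi_0(K)$ | $e^{-2K^2}$ |
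|---|---|---|---|---|
| $\lvert x\rvert$ | 1 | 0.637 | 0.500 | 0.135 |
| $x^2+\sqrt2-1$ | 1 | 0.500 | 0.500 | 0.135 |
| $x^2$ | 1.155 | 0.333 | 0.333 | 0.069 |
| $(\lvert x\rvert-1)_+^2(\lvert x\rvert+2)$ | 1.541 | 0.066 | 0.066 | 0.009 |

*Table 2: The frontier for small neighborhoods.*

## 5. Discussion

Theorems 2 and 3 show how far Zennaro and Chen's preservation theorem can be strengthened. Its tolerance $\epsilon$ can be made independent of the points and of $L$, while the dispersal is high and the objective is $\sqrt{(\Psi+o(1))L}$. No method with the same tolerance and high dispersal guarantees a smaller constant. The results support their view of the architecture, but they select a different non-linearity.

The identification of $x$ with $-x$ has a real cost. The one-sided function $s_t1_{x>0}$ has the same $K$ as $s_t$ and half the value of $A^2$. Any lower bound that ignores the symmetry therefore loses at least a factor of two when $K^2\ge4/3$ and $\delta\to0$.

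Nor can Theorem 1 be proved by replacing level sets with complements of slabs. At measure $1/2$, a slab has Gaussian perimeter $0.636$, whereas a planar disc has perimeter $0.589$. For $\rho$ near $1$, such a replacement can thus reduce stability.

The lower bound is a worst-case statement about expected activation. Data that already form tight cosine clusters admit sparser codes. Theorem 3 concerns the weights of A0, and makes no claim about running A5 with the new non-linearity or about classification accuracy.

## 6. Concluding Remarks

We have determined the exact high-dimensional trade-off between the two properties used to explain sparse filtering, together with the non-linearity that attains it. Two questions remain open: the exact frontier in a fixed dimension, and the frontier when $L/d$ is a prescribed constant.

## Appendix A. Proofs

Subscripts on $f$, $h$ and $g$ denote partial derivatives. For $f=(h-c)_+$ with $h$ smooth, we have in the sense of distributions
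$$f_j=1_\Omega h_j,\qquad f_{ij}=1_\Omega h_{ij}+\mu_{ij}.$$
For every direction $v$, the term $\mu_{vv}$ is a non-negative measure. Indeed, it is the limit of $G''(h)h_v^2$ as smooth convex functions $G$ approach $(\cdot-c)_+$. If $\nabla h\ne0$ on $\Sigma=\{h=c\}$, then $\mu_{ij}$ is $h_ih_j/|\nabla h|$ times surface measure on $\Sigma$.

Pairings with measures include the Gaussian weight. By the growth bounds of Lemma 1, all these distributions are tempered, which justifies the integrations by parts below. We use the identities
$$\partial_iT_r=rT_r\partial_i,\qquad T_r(x_i\phi)=rx_iT_r\phi+\frac{1-r^2}{r}\,\partial_iT_r\phi .\tag{7}$$

### A.1 Lemma 1

**Existence.** Write $\mathcal E(f)=\langle f,Tf\rangle-\theta\|f\|_2^2$. Suppose that $\|f\|_1=1$ and $\|f\|_2\to\infty$ along a sequence. Then $f/\|f\|_2$ tends weakly to $0$, so $\mathcal E(f)\to-\infty$ by compactness of $T$. Maximizing sequences are therefore bounded. The constraint set is closed and convex, and $\mathcal E$ is weakly upper semicontinuous, so a maximizer $f$ exists.

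**First-order condition.** Put $h=Tf/\theta$, and choose $c$ so that $g=(h-c)_+$ has integral $1$. Then $g\in\mathcal K$, because $T$ preserves evenness and convexity. Also, $g$ is the $L^2$-projection of $h$ onto the set of all probability densities. Since $\langle g-f,T(g-f)\rangle\ge0$,
$$\mathcal E(g)-\mathcal E(f)\ge\theta\big(\|f-h\|_2^2-\|g-h\|_2^2\big).$$
Hence $f=g$, and $C=\theta\langle f,h-f\rangle=\theta c$.

The competitor $x_1^2$ gives $C\ge1+2\rho^2-3\theta>1-\theta$. If $h\ge c$ everywhere, then integrating $f=h-c$ would give $C=1-\theta$. So $\inf h<c$. Also $c<\sup h$, because $f\neq0$.

**Growth.** Since $c>0$, we have $f\le Tf/\theta$, and hence $f\le\theta^{-k}T^kf$ for all $k\ge1$. The Cauchy–Schwarz inequality for the kernel gives
$$T^kf(y)\le\kappa\exp(\rho^{2k}|y|^2/2),$$
with $\kappa$ independent of $k$ and $y$. Taking the least $k\ge1$ with $\rho^k|y|\le1$ shows that $f$ has polynomial growth. As a rescaled Gaussian convolution of $f$, the function $h$ is real-analytic, with derivatives of polynomial growth. It is not constant, so $\gamma(\{h=c\})=0$.

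**Second-order condition.** The quadratic form $J(\phi)=\mathcal E(\phi)-C\langle\phi,1\rangle^2$ is non-positive on $\mathcal K$ and vanishes at $f$. By (4), $Tf-\theta f-C=-\theta(c-h)_+$. For $f^s=(h^s-c)_+$ this gives
$$0\ge J(f^s)=J(f^s-f)-2\theta\langle(c-h)_+,f^s\rangle .$$
The last pairing is at most the integral of $(h^s-h)^2$ over $\{h<c<h^s\}$. The measure of this set tends to zero and $(h^s-h)/s$ converges in $L^2$, so the pairing is $o(s^2)$. Moreover, $(f^s-f)/s\to1_\Omega\psi$ in $L^2$. Dividing by $s^2$ proves (5). ∎

### A.2 Lemma 2

Here $h$ is even and convex, so $h(0)=\inf h<c$. On the non-empty set $\Sigma$, convexity gives
$$x\cdot\nabla h\ge c-h(0)>0.\tag{8}$$

**Step 1: linear changes of variables.** By (7), $Tf_j=\theta h_j/\rho$, and
$$T(x_if_j)=\theta x_ih_j+\theta(\rho^{-2}-1)h_{ij}.$$
Define $R_{klij}=\langle x_kf_l,h_{ij}\rangle$. Since $f_l(h_j-f_j)=0$,
$$\langle x_kf_l,(T-\theta)(x_if_j)\rangle=\theta(\rho^{-2}-1)R_{klij}.\tag{9}$$
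So $R$ is invariant under exchanging the pairs $(k,l)$ and $(i,j)$. It is symmetric in $i,j$, and therefore also in $k,l$. We regard it as a symmetric bilinear form on symmetric matrices.

For a symmetric matrix $B$, the function $h^s(x)=h(x+sBx)$ is even and convex. By (5) and (9), $R(B,B)\le0$ whenever $\int Bx\cdot\nabla f\,d\gamma=0$. Thus $R$ is non-positive on a subspace of codimension at most one.

**Step 2: a fully symmetric tensor.** Gaussian integration by parts gives $R=S+P$, where
$$S_{klij}=\langle f_l,h_{ijk}\rangle,\qquad P_{klij}=\langle f_{kl},h_{ij}\rangle .$$
Let $g=T_{\sqrt\rho}f$. Then $g_{ij}=\rho T_{\sqrt\rho}f_{ij}$ and $\theta h_{ij}=\rho T_{\sqrt\rho}g_{ij}$. Hence $P_{klij}=\theta^{-1}\langle g_{kl},g_{ij}\rangle$, which is a positive semidefinite form. It follows that $S$ is also non-positive on a subspace of codimension at most one.

The tensor $S=R-P$ is symmetric in $k,l$. By its definition it is symmetric in $i,j,k$. It is therefore symmetric in all four indices.

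**Step 3: its partial trace.** Put $Q_{ij}=\sum_kS_{kkij}$. The operator $N=x\cdot\nabla-\Delta$ is self-adjoint and commutes with $T_{\sqrt\rho}$. Therefore
$$Q_{ij}=\langle f,Nh_{ij}\rangle=\frac\rho\theta\langle Ng,g_{ij}\rangle,\qquad\langle f_{ij},Nh\rangle=\frac1{\rho\theta}\langle g_{ij},Ng\rangle=\rho^{-2}Q_{ij}.$$
Using $x\cdot\nabla h=Nh+\Delta h$ in the first line and the definition of $R$ in the second, we get
$$\langle f_{ij},x\cdot\nabla h\rangle=\rho^{-2}Q_{ij}+\sum_kP_{kkij},$$
$$\langle1_\Omega h_{ij},x\cdot\nabla h\rangle=\sum_kR_{kkij}=Q_{ij}+\sum_kP_{kkij}.$$
Subtracting gives
$$(\rho^{-2}-1)\,Q=\int_\Sigma(x\cdot\nabla h)\,\frac{\nabla h\,\nabla h^{\mathsf T}}{|\nabla h|}\,d\gamma_\Sigma ,\tag{10}$$
where $\gamma_\Sigma$ is Gaussian surface measure. By (8), $Q$ is positive semidefinite and non-zero.

**Step 4: $Q$ has rank one.** We have $S(I,I)=\operatorname{tr}Q>0$. By Step 2, $S$ is not positive definite on any two-dimensional subspace. So every symmetric $B$ satisfies
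$$S(B,B)\operatorname{tr}Q\le S(I,B)^2=(\operatorname{tr}QB)^2 .$$
Sum over an orthonormal basis of the symmetric matrices. By full symmetry, $\sum_BS(B,B)=\sum_{i,j}S_{ijij}=\operatorname{tr}Q$. We obtain $(\operatorname{tr}Q)^2\le\operatorname{tr}(Q^2)$. For a non-zero positive semidefinite matrix, this forces rank one.

**Step 5: identification.** By (8) and (10), all normals to $\Sigma$ are parallel to one unit vector $v$. The symmetric convex set $\{h\le c\}$ is then a slab $\{|v\cdot x|\le t'\}$ with $t'>0$. A finite convex function that is bounded above on a line is constant on every parallel line. Hence $f=\sigma(v\cdot x)$, where $\sigma$ is even and convex and vanishes exactly on $[-t',t']$.

The derivative $\sigma'$ is odd and is positive on $(t',\infty)$. There it satisfies $\theta\sigma'=\rho T_\rho\sigma'$. It is thus a positive eigenfunction of the kernel (2) on $(t',\infty)$. Therefore $\theta_{t'}=\theta$, so $t'=t$ and $\sigma\propto\sigma_t$. ∎

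### A.3 Lemma 3

Write $f_{vv}=m-w$, where $m=1_\Omega(h_{vv})_++\mu_{vv}\ge0$. By (7),
$$\theta h_{vv}=r^2T_r(m-w).$$
Pairing with $w$ gives
$$r^2\langle w,T_rm\rangle=r^2\langle w,T_rw\rangle-\theta\|w\|_2^2\le0 .$$
The kernel is strictly positive, so $w=0$ or $m=0$.

If $m=0$ and $w\ne0$, then $h_{vv}<0$ everywhere. This is impossible, since the positive function $h$ cannot be strictly concave on a whole line. Hence $w=0$, and $\theta h_{v v}=r^2T_rm\ge0$. As $v$ is arbitrary, $h$ is convex, and so is $f$. ∎

### A.4 Lemma 4

**The maximizer does not depend on $z$.** The function $w(x)$ of Lemma 3 is even and supported in $\Omega$. Apply (5) with $h^s=h+szw(x)$. Since $zw$ has mean zero and $T(zw)=\rho^2z\,T_\rho w$, we get
$$\rho^2\langle w,T_\rho w\rangle\le\theta\|w\|_2^2 .$$
Lemma 3 with $r=\rho$ shows that $f$ is convex.

**The maximizer depends on $z$.** Now $f_z\ge0$ is not zero, so $\theta h_z=\rho^2Tf_z>0$ everywhere. For a direction $v$ in the $x$-space, we also have $\theta h_{vv}=\rho^2Tf_{vv}$. The same factor $\rho^2$ occurs in both identities, so the symmetry of $T$ gives
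$$\langle f_{vv},h_z\rangle=\langle h_{vv},f_z\rangle=\langle1_\Omega h_{vv},h_z\rangle .$$
Thus $\langle\mu_{vv},h_z\rangle=0$. Since $h_z>0$, we conclude that $\nabla_xh=0$ on $\Sigma$.

By the implicit function theorem, $\Sigma$ is locally the graph of a constant function of $x$. Choose $(x_0,z_0)\in\Sigma$. The set $\{x:h(x,z_0)=c\}$ is non-empty, open and closed, so it is all of $\mathbb R^n$. Hence $\Omega=\{z>z_0\}$.

Let $\bar f(z)$ and $\bar h(z)$ be the Gaussian averages of $f$ and $h$ over $x$. Because of the form of $\Omega$, we have $\bar f=(\bar h-c)_+$. Also $T_{\rho^2}\bar f=\theta\bar h$ and $\|\bar f\|_1=1$. So $\mathcal E(\bar f)=\theta c=C$, and $\bar f$ is a non-decreasing maximizer.

It remains to prove that $\bar f$ is convex. On $(z_0,\infty)$, the function $u=\bar f'$ is positive and satisfies $T_{\rho^2}u=\theta\rho^{-2}u$. For $w$ supported there, integrate the inequality
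$$2w(z)w(z')\le w(z)^2\frac{u(z')}{u(z)}+w(z')^2\frac{u(z)}{u(z')}$$
against the kernel. This gives $\langle w,T_{\rho^2}w\rangle\le\theta\rho^{-2}\|w\|_2^2$. Lemma 3 now applies with $r=\rho^2$. ∎

### A.5 Theorem 4

**The eigenvalue problem.** Differentiation maps the non-constant Neumann eigenfunctions on $(t,\infty)$ onto the Dirichlet eigenfunctions, lowering each eigenvalue by one. So $w_t'$ is the positive Dirichlet ground state, with eigenvalue $\lambda_t-1$. Substituting $w_t'(t+y)=e^{(t+y)^2/4}v(y)$ gives
$$-v''+\Big(\frac{(t+y)^2}4-\frac12\Big)v=(\lambda_t-1)v\quad(y>0),\qquad v(0)=0 .\tag{11}$$
This ground state is simple and depends continuously on $t$.

**A one-dimensional inequality.** This step follows Carlen and Loss (1993). Let $g\ge0$ be even and non-decreasing on $[0,\infty)$. Let $m$ be its Gaussian mean on $\{|x|>t\}$, so that $m\le\|g\|_1/p_t$. By the definition of $\lambda_t$,
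$$\int_{|x|>t}g^2\,d\gamma\le\frac{\|g'\|_2^2}{\lambda_t}+m\int_{|x|>t}g\,d\gamma .$$
On $[-t,t]$ we have $g^2\le mg$. Adding the two contributions gives
$$\|g\|_2^2\le\frac{\|g'\|_2^2}{\lambda_t}+\frac{\|g\|_1^2}{p_t}.\tag{12}$$
Equality holds for $s_t$, and for $a+x^2$ when $t=0$. These functions satisfy (12) for every $t$, so they satisfy the identity stated in the theorem.

**Lower limit.** Apply (12) to the even convex function $g=T_{\sqrt\rho}\sigma_*$. We have $\|g\|_2^2=\tau\to1$ and $\|g\|_1^2=\Psi$. Since $k\rho^k\le(1-\rho^k)/\delta$, the Hermite expansion gives $\|g'\|_2^2\le(1-\tau)/\delta\le K^2$. Hence $\liminf\Psi\ge\Psi_0(K)$.

**Upper limit.** Along the path formed by $a+x^2$ and $s_t$, the ratio $\|g'\|_2/\|g\|_2$ is continuous. It tends to $0$ as $a\to\infty$. For $s_t$ it is at least $\sqrt{\lambda_t-1}$, because $s_t(t)=0$, and this tends to infinity by (11). So some $g$ on the path has ratio $K$.

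For $b>0$, the function $g+b$ has ratio strictly below $K$. Since $1-\rho^k\le k\delta$, its normalized stability is at least $\tau$ for all small $\delta$. Proposition 1 then gives $\Psi\le\|g+b\|_1^2/\|g+b\|_2^2$. Letting $\delta\to0$ and then $b\to0$ yields $\limsup\Psi\le\Psi_0(K)$.

**Asymptotics.** In (11), the operator $-\partial_y^2+ty/2$ has lowest eigenvalue $\zeta(t/2)^{2/3}$. The remaining term $y^2/4$ is non-negative, and its mean in the Airy ground state is $O(t^{-2/3})$. Therefore
$$\lambda_t=t^2/4+\zeta(t/2)^{2/3}+O(1).$$
Since $p_t=\Theta(t^{-1}e^{-t^2/2})$, it follows that
$$p_t=\Theta\Big(\lambda_t^{-1/2}\exp\big(-2\lambda_t+2\zeta\lambda_t^{1/3}\big)\Big).$$
Only values $\lambda_t=K^2+s$ with $s>0$ contribute to $\Psi_0(K)$. For large $K$, the quantity $p_t(1-K^2/\lambda_t)$ is at most a constant times
$$se^{-s}\,K^{-3}\exp\big(-2K^2+2\zeta K^{2/3}\big).$$
Taking $s=1$ gives a matching lower bound. ∎
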